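\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{fact}{Proposition}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Nmc}{N_{\mathrm{mc}}}

\title{A short proof of the variance bounds for Automatic Adjoint
Differentiation of functions involving expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brito, Goloubentsev and Goncharov showed that three Monte-Carlo estimators of
the gradient of $G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2$ are unbiased, with variances
$O(\Nmc^{-1})$, $O(\Nmc^{-1})$ and $O(\Nmc^{-2/3})$ for $\Nmc$ paths. We derive
all three results in under a page from independence and the triangle inequality.
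Under the same assumptions, the argument improves the third bound to the optimal
order $O(\Nmc^{-1})$, which those authors observed numerically and left unproved.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Automatic Adjoint Differentiation (AAD) is a standard way to obtain the gradients
needed to fit a simulated model to data. Let a forward algorithm $F$ produce
outputs $y_1(w),\dots,y_m(w)$ from inputs $x_1,\dots,x_N$ and a random path $w$.
Given weights $\lambda_1,\dots,\lambda_m$, the reverse algorithm $R$ supplied by
AAD returns
\[
\sum_{i=1}^m\lambda_i\frac{\partial y_i(w)}{\partial x_k},\qquad k=1,\dots,N.
\]
Calibration to constants $C_1,\dots,C_m$ calls for the gradient of
\[
G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2 .
\]
The right weights are $\lambda_i=Ey_i-C_i$, but they are not known in advance.
Goloubentsev and Lakshtanov \cite{GL} find them in a preliminary pass over the
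paths. Brito, Goloubentsev and Goncharov \cite{BGG} analyze that method and add
two one-pass methods, which take the weights from paths already simulated. Their
main result, \cite[Propositions 1--3]{BGG}, says that for $\Nmc$ paths the three
estimators are unbiased and have variances $O(\Nmc^{-1})$, $O(\Nmc^{-1})$ and
$O(\Nmc^{-2/3})$ respectively.\footnote{We refer throughout to the arXiv version
of \cite{BGG}. Its Proposition 3 is printed with $\Est_2$ inside the variance,
but the proof and the discussion concern $\Est_3$. Our results cover both
readings.}

In this note we give a simpler proof of this result, with explicit constants and
with $O(\Nmc^{-1})$ in all three cases. The assumptions are those of \cite{BGG}:
the paths $w_1,\dots,w_{\Nmc}$, $\Nmc\ge2$, are independent copies of $w$, all
$y_i$ and $\partial y_i/\partial x_k$ have finite second moments, and
$\partial(Ey_i)/\partial x_k=E(\partial y_i/\partial x_k)$.\footnote{The last
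condition is used without comment at the start of \cite[Section 2]{BGG}. It
serves only to identify the common mean of the estimators with the gradient.}
Outputs and derivatives on the same path may depend on each other in any way.

The proofs in \cite{BGG} expand each variance into covariances. For the third
estimator they also cut the sum at $\lfloor\Nmc^{1/3}\rfloor$, bound two variances
and a cross term separately, and compare the tail with the first estimator by
an asymptotic substitution. We keep their idea that a mean of $j$ outputs is
within about $j^{-1/2}$ of $Ey_i$, but we subtract the first estimator at the
outset and work with standard deviations. The norm of each remaining term is
then known exactly, and for the third estimator it is enough to add these norms
up. The cut, the covariances and the asymptotic step all disappear.

The tools are classical. Adding $L^2$ norms is a familiar device for averaged
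stochastic approximation, see e.g.\ \cite{BM}, and the orthogonality that we use
for the second estimator is of the kind used by Hoeffding \cite{H} for
U-statistics. In fact both one-pass estimators are weighted U-statistics. The
third has the same weights as the average-precision correlation studied by Han
and Qian \cite{HQ}, whose Theorem 2.1 gives variance asymptotics and normality
under fourth-moment and non-degeneracy conditions. The second is a close
relative of the cycling gradient estimator in \cite[Section 2.6]{CCS}. No result
of these papers is needed below.

We recall what is needed. Write $\|X\|=(EX^2)^{1/2}$. This norm satisfies the
triangle inequality, and squared norms add over pairwise orthogonal terms. In
particular, the mean of $n$ independent copies of $X$ has variance $\Var(X)/n$.
Finally, independent square-integrable $X$ and $Y$ satisfy $E(XY)=EX\,EY$ and
$\|XY\|=\|X\|\,\|Y\|$.

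Section \ref{sec2} defines the estimators and states the three propositions.
Section \ref{sec3} tests the bounds on an example that can be solved exactly.
The proofs are in Appendix \ref{proofs}.

\section{Computing the gradient of $G$}\label{sec2}

Fix $k$, and abbreviate $g=\partial G/\partial x_k$ and
$D_{ij}=\partial y_i(w_j)/\partial x_k$. By the chain rule,
\begin{equation}\label{grad}
g=EZ_j,\qquad\text{where}\quad Z_j=\sum_{i=1}^m(Ey_i-C_i)\,D_{ij}.
\end{equation}
Our bounds involve two constants,
\[
A=\sqrt{\Var(Z_1)},\qquad B=\sum_{i=1}^m\sigma_i\tau_i,\qquad\text{where}\quad
\sigma_i=\sqrt{\Var(y_i)},\quad \tau_i=\|D_{i1}\| .
\]
Neither depends on $\Nmc$. Both are finite by the moment assumption, since $Z_1$
is a linear combination of the $D_{i1}$ with constant coefficients.

\subsection{First approach}

The method of \cite{GL} runs $R$ with $\lambda_i=Ey_i-C_i$ on every path.
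Including the preliminary pass, it costs $\Nmc(2\Cost(F)+\Cost(R))$. As in
\cite{BGG}, the estimator is defined with the exact expectations:
\[
\Est_1=\frac1{\Nmc}\sum_{j=1}^{\Nmc}\sum_{i=1}^m(Ey_i-C_i)\,D_{ij}.
\]

\begin{fact}\label{fact1}
The first estimator satisfies
\[
E(\Est_1)=g\qquad\text{and}\qquad \Var(\Est_1)=\frac{A^2}{\Nmc}.
\]
\end{fact}

See Appendix \ref{proof1} for the proof.

\subsection{Second approach}

The second method of \cite{BGG} lets the output of the preceding path stand in
for $Ey_i$. This brings the cost down to $\Nmc(\Cost(F)+\Cost(R))$ and gives
\[
\Est_2=\frac1{\Nmc-1}\sum_{j=2}^{\Nmc}\sum_{i=1}^m
\bigl(y_i(w_{j-1})-C_i\bigr)\,D_{ij}.
\]

\begin{fact}\label{fact2}
The second estimator satisfies
\[
E(\Est_2)=g\qquad\text{and}\qquad \Var(\Est_2)\le\frac{(A+B)^2}{\Nmc-1}.
\]
\end{fact}

See Appendix \ref{proof2} for the proof.

\subsection{Third approach}

The third method of \cite{BGG} has the same cost and uses the mean over all
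preceding paths:
\[
\Est_3=\frac1{\Nmc-1}\sum_{j=2}^{\Nmc}\sum_{i=1}^m
\bigl(S_{i,j-1}-C_i\bigr)\,D_{ij},\qquad
S_{i,l}=\frac1l\sum_{t=1}^{l}y_i(w_t).
\]

\begin{fact}\label{fact3}
The third estimator satisfies
\[
E(\Est_3)=g\qquad\text{and}\qquad \Var(\Est_3)\le\frac{(A+2B)^2}{\Nmc-1}.
\]
\end{fact}

See Appendix \ref{proof3} for the proof.

Since $\Nmc\le2(\Nmc-1)$, the three propositions give
\[
\Nmc\Var(\Est_r)\le2(A+2B)^2\qquad\text{for } r=1,2,3\text{ and all }\Nmc\ge2 .
\]
They therefore contain Propositions 1--3 of \cite{BGG}, as well as the
$1/\sqrt{\Nmc}$ convergence of the third method that is left open in
\cite[Section 2.3]{BGG}. By Chebyshev's inequality, for $0<\alpha<1$ the error
$|\Est_3-g|$ is at most $(A+2B)/\sqrt{\alpha(\Nmc-1)}$ with probability at least
$1-\alpha$.

\section{Performance on an exact example}\label{sec3}

Take $m=1$ and $y_1=x_1+w$ with $w$ standard normal, and put $n=\Nmc-1$. Then
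$D_{1j}=1$, $A=0$ and $B=1$. The first estimator is constant. The second is
$S_{1,n}-C_1$, with variance $1/n$, so Proposition \ref{fact2} holds with
equality. The third is $\frac1n\sum_{l=1}^nS_{1,l}-C_1$. The covariance of
$S_{1,t}$ and $S_{1,l}$ is $1/\max(t,l)$, so
\[
\Var(\Est_3)=\frac1{n^2}\sum_{l=1}^n\frac{2l-1}{l}\sim\frac2n .
\]
Thus the order in Proposition \ref{fact3} cannot be improved. The example also
shows that the near equality of the first and third variances, reported for the
experiments in \cite[Section 3.2]{BGG}, does not hold for every model.

\appendix

\section{Proofs of the Propositions}\label{proofs}

\subsection{Proof of Proposition \ref{fact1}}\label{proof1}

\begin{proof}
$\Est_1$ is the mean of $Z_1,\dots,Z_{\Nmc}$. These are independent and
identically distributed, with variance $A^2$ and, by \eqref{grad},
expectation $g$.
\end{proof}

\subsection{Proof of Proposition \ref{fact2}}\label{proof2}

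\begin{proof}
The first step applies to both $r=2$ and $r=3$. Put $n=\Nmc-1$, and let $e_{ij}$
be the error in the weight used on path $j\ge2$, that is,
$e_{ij}=y_i(w_{j-1})-Ey_i$ if $r=2$ and $e_{ij}=S_{i,j-1}-Ey_i$ if $r=3$. Then
\[
\Est_r-g=\frac1n\sum_{j=2}^{\Nmc}(Z_j-g)+\frac1n\sum_{i=1}^mT_i,
\qquad\text{where}\quad T_i=\sum_{j=2}^{\Nmc}e_{ij}D_{ij}.
\]
The error $e_{ij}$ has mean zero and is a function of $w_1,\dots,w_{j-1}$, so it
is independent of $D_{ij}$. Hence
\begin{equation}\label{prod}
E(e_{ij}D_{ij})=0,\qquad \|e_{ij}D_{ij}\|=\|e_{ij}\|\,\tau_i<\infty .
\end{equation}
It follows that $E(\Est_r)=g$, and the triangle inequality gives
\begin{equation}\label{key}
\sqrt{\Var(\Est_r)}=\|\Est_r-g\|\le\frac{A}{\sqrt n}+\frac1n\sum_{i=1}^m\|T_i\| .
\end{equation}

Now let $r=2$. For $j<l$ the product $D_{ij}\cdot e_{il}D_{il}$ is integrable by
Cauchy--Schwarz and does not involve $w_{j-1}$, while $e_{ij}$ is a mean-zero
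function of $w_{j-1}$ alone. So $E(e_{ij}D_{ij}\,e_{il}D_{il})=0$. Thus $T_i$ is a
sum of $n$ orthogonal terms, each of norm $\sigma_i\tau_i$ by \eqref{prod}, and
$\|T_i\|=\sqrt n\,\sigma_i\tau_i$. The right side of \eqref{key} is then
$(A+B)/\sqrt n$.
\end{proof}

\subsection{Proof of Proposition \ref{fact3}}\label{proof3}

\begin{proof}
Unbiasedness and \eqref{key} were proved above. For $r=3$ the error $e_{ij}$ is a
mean of $j-1$ independent copies of $y_i-Ey_i$, so
$\|e_{ij}\|=\sigma_i/\sqrt{j-1}$. By the triangle inequality and \eqref{prod},
\[
\|T_i\|\le\sum_{j=2}^{\Nmc}\frac{\sigma_i\tau_i}{\sqrt{j-1}}
\le\sigma_i\tau_i\int_0^n\frac{dt}{\sqrt t}=2\sqrt n\,\sigma_i\tau_i .
\]
The right side of \eqref{key} is therefore at most $(A+2B)/\sqrt n$.
\end{proof}

\end{document}
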